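# Early Stopping in State-Augmented Power Control: A Threshold at Path-Loss Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-augmented algorithms meet long-term rate requirements by updating dual variables forever and letting the policy switch in response. We ask when this is necessary in large planar networks with Rayleigh fading, and show that the answer changes at path-loss exponent $\alpha=3$. For $\alpha>3$, dual descent can be stopped after a number of iterations that does not depend on the network size. Any policy that nearly maximizes the Lagrangian at the frozen multipliers then gives almost every user an explicit fraction of its required rate. If the Lagrangian weights carry an arbitrarily weak independent dither, the policy is nearly feasible and near-optimal. For every $2<\alpha<3$, we construct networks in which each optimal policy starves half of the users at a time. In these networks, at least a quarter of the dual iterates starve half of the users permanently if frozen, however small the step size and however long the run.

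## I. Introduction

Radio resource management (RRM) with long-term constraints is commonly solved in the dual domain. NaderiAlizadeh, Eisen and Ribeiro [1], building on [2], [3], train one policy that takes both the channel state and the dual variables as inputs, and keep running dual descent during execution. Their motivation is that there may be no single iterate at which the policy is feasible. Their experiments show the policy switching between modes, and show that stopping the dual updates increases constraint violations. They also note that the stopped algorithm amounts to the earlier primal-dual method of [4]. Whether dual descent can be stopped is therefore the question of whether state augmentation is needed on top of that method.

Existing results do not answer this question. In conflict-graph scheduling without fading, a fixed Lagrangian maximizer is generally infeasible [5]. Continuous fading, on the other hand, closes the duality gap of any fixed network [6], which suggests that the channel can do the switching by itself. That argument is not uniform in the number of users, and it says nothing about approximate multipliers or learned policies. The closest quantitative result [7] bounds the infeasibility of Lagrangian optimizers for convex losses with a strongly convex objective, with constants that grow with the number of constraints. Power control is non-convex and has one constraint per user. Other works modify the Lagrangian to obtain last-iterate guarantees [8], or learn good initial multipliers and continue to update them [9].

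In this paper, we show that the answer in large planar networks depends on the path-loss exponent $\alpha$. For $\alpha>3$, we prove size-independent guarantees for frozen multipliers, with no convexity or curvature assumption. For $2<\alpha<3$, we prove that no such guarantee exists, even with exact Lagrangian maximization, and that optimality can force the whole network to switch modes at once.

The reason is the Imry–Ma argument from statistical physics [10]. Consider two ways of operating a square of side $L$ that favor different users. Fading changes the difference between their Lagrangian values by a random amount of order $L$. The interference crossing the boundary has order $L$ if $\alpha>3$, and can have order $L^{4-\alpha}$ if $\alpha<3$. In the first case, local fading eventually overrules the rest of the network. In the second case, it need not.

The same exponent is known to separate disorder [11] from order [12] in the planar long-range random-field Ising model, and the phenomenon also occurs in the hard-core model [13]. Our Proposition 1 is an analogue of [14, Corollary 2.2], which treats additive Gaussian disorder coupled to finite-range observables. Our construction borrows Dyson's hierarchical geometry [15], whose random-field version was studied in [16]. These results do not cover Shannon rates, which depend nonlinearly on the fading and on all transmit powers, and they do not address dual dynamics. We give self-contained proofs.

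Section II sets up the problem. Section III treats $\alpha>3$, and Section IV treats $\alpha<3$. Section V lists what remains open, and the appendices contain the proofs.

## II. Problem Formulation

Consider $m$ users, i.e., transmitter-receiver pairs, located at $z_1,\dots,z_m\in\mathbb R^2$. We normalize the noise variance and the maximum power to one. The power gain from transmitter $j$ to receiver $i$ is $a_{ji}h_{ji}$, where $a_{ji}\ge0$ is deterministic. The Rayleigh fading variables $h_{ji}$ are exponential with mean one, independent across links and time steps.

**Assumption 1.** For all $i\ne j$, we have $|z_i-z_j|\ge1$, $a_{ii}\le S$ and $a_{ji}\le A|z_i-z_j|^{-\alpha}$.

We also allow *dither* variables $\xi_i$, drawn independently for each user and time step from the Gamma distribution with mean one and variance $\sigma^2\in[0,1]$. The network state is $H=(h_{ji},\xi_i)_{i,j}$. Under a power vector $q\in[0,1]^m$, the performance of user $i$ is

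$$
f_i(H,q)=\xi_i\ln(1+\mathrm{SINR}_i),\qquad \mathrm{SINR}_i=\frac{a_{ii}h_{ii}q_i}{1+I_i},\qquad I_i=\sum_{j\ne i}a_{ji}h_{ji}q_j. \tag{1}
$$

For $\sigma=0$, we have $\xi_i=1$, and (1) is the Shannon rate used in [1].

A *policy* $p$ is a measurable, possibly randomized, map from states to power vectors. Its ergodic rates are $x_i(p)=\mathbb E f_i(H,p(H))$. The RRM problem is

$$
P^\star=\sup_p\ \sum_{i=1}^m x_i(p)\qquad\text{s.t.}\qquad x_i(p)\ge f_{\min},\quad i=1,\dots,m, \tag{2}
$$

where $f_{\min}>0$. As in [1], we assume strict feasibility.

**Assumption 2.** Some policy has $x_i\ge f_{\min}+G$ for all $i$, where $G>0$.

For $\mu\in\mathbb R_+^m$, the Lagrangian and the dual function are

$$
\mathcal L(p,\mu)=\sum_i x_i(p)+\sum_i\mu_i\big(x_i(p)-f_{\min}\big),\qquad d(\mu)=\max_p\mathcal L(p,\mu).
$$

Given a state-augmented policy $p(H,\mu)$, the execution phase of [1], with one dual update per time step, is

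$$
\mu_0=0,\qquad \mu_{k+1}=\Big[\mu_k-\eta\big(f(H_k,p(H_k,\mu_k))-f_{\min}\mathbf 1\big)\Big]_+. \tag{3}
$$

Stopping at iteration $k$ means using the *frozen policy* $p_k=p(\cdot,\mu_k)$ from then on.

**Remark 1.** Dither can be added by the algorithm without changing the channel. It amounts to multiplying the weight $1+\mu_i$, and the rate measured in (3), by a private random number $\xi_i$. The true ergodic Shannon rate differs from $x_i$ by at most $\sigma\ln(1+S)$. Since a policy may ignore $\xi$, dither preserves Assumption 2 and does not decrease $P^\star$.

## III. Early Stopping for Path-Loss Exponents Above Three

In this section and in Appendices A–C, $C$ denotes a constant that depends only on $\alpha,A,S,G,\sigma$. In particular, it depends neither on $m$ nor on the placement of the users. For $\epsilon>0$, let

$$
\omega(\epsilon)=\big(\ln\ln(e^e+1/\epsilon)\big)^{-1/2},
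$$

which tends to zero with $\epsilon$.

Our guarantees involve a rate $f_\circ$. If $\sigma>0$, we set $f_\circ=f_{\min}$. If $\sigma=0$, we let $f_\circ$ be the unique solution in $(0,1]$ of

$$
f_\circ\big[1+\ln\big(1+S\ln(e/f_\circ)\big)\big]=f_{\min}. \tag{4}
$$

This number does not depend on the interference parameters $A$ and $\alpha$. For example, $S=100$ and $f_{\min}=1$ give $f_\circ\approx0.15$, and $f_\circ/f_{\min}\to1$ as $S\to0$ with $f_{\min}/S$ fixed. The *shortfall* of a policy is

$$
V(p)=\frac1m\sum_i\big(f_\circ-x_i(p)\big)_+.
$$

Our first result says that every approximate Lagrangian maximizer at every approximately optimal multiplier has small shortfall.

**Theorem 1.** Let $\alpha>3$, and let Assumptions 1 and 2 hold. If $d(\mu)\le P^\star+\epsilon m$ and $\mathcal L(p,\mu)\ge d(\mu)-\epsilon m$, then

$$
V(p)\le C\omega(\epsilon).
$$

If $\sigma>0$, then also $\sum_i x_i(p)\ge P^\star-C\omega(\epsilon)m$.

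*Proof.* See Appendix B. ∎

The hypothesis on $p$ concerns only its Lagrangian value, which is what training optimizes. Its decisions need not be close to those of an exact maximizer. We next apply Theorem 1 to the dual dynamics.

**Theorem 2.** Let $\alpha>3$, and let Assumptions 1 and 2 hold. Run (3) with $\eta\in(0,1]$ for $K\ge\eta^{-4}$ steps. Suppose that

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\big[d(\mu_k)-\mathcal L(p_k,\mu_k)\big]\le\epsilon m
$$

for some $\epsilon\ge0$. Then

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\,V(p_k)\le C\omega(\epsilon+\eta). \tag{5}
$$

If $\sigma>0$, the same bound holds with $V(p_k)$ replaced by $\frac1m\big(P^\star-\sum_ix_i(p_k)\big)_+$.

*Proof.* See Appendix C. ∎

The shortfall in (5) is evaluated for each frozen policy separately, so one iterate cannot compensate for another. Thus we may stop at a uniformly random $k<K$ and keep that single policy. The guarantees in [1], in contrast, concern rates averaged along the whole dual trajectory.

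The third result does not refer to any algorithm. It says that a near-optimal policy serves every large group of users in almost every time step.

**Theorem 3.** Let $\alpha>3$, and let Assumptions 1 and 2 hold. Let $p$ be feasible for (2), with $\sum_ix_i(p)\ge P^\star-\epsilon m$ for some $\epsilon\ge0$. Then, for every set $\mathcal A$ of users,

$$
\mathbb E\Big(f_\circ|\mathcal A|-\sum_{i\in\mathcal A}f_i(H,p(H))\Big)_+\le C\,\omega(\epsilon+1/m)\,m.
$$

*Proof.* See Appendix C. ∎

**Remark 2.** Lemma 4 below shows that multipliers computed separately on isolated squares of side $L$ have dual gap $O(m/L)$. By Theorem 1, they can be frozen and used in an arbitrarily large network. This supports predicting multipliers from local information, in the spirit of [9].

## IV. Policy Switching for Path-Loss Exponents Below Three

All three conclusions of Section III fail when $\alpha<3$, with or without dither.

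**Theorem 4.** Fix $\alpha\in(2,3)$, $S>0$, $\sigma\in[0,1]$ and $\delta>0$. Let $r=\mathbb E\ln(1+Sh_{11})$ and $0<f_{\min}<r/2$. There are constants $A,G>0$ and a sequence of networks with $m\to\infty$ that satisfy Assumptions 1 and 2, with $a_{ii}=S$ and $a_{ji}\ge A^{-1}|z_i-z_j|^{-\alpha}$ for $j\ne i$. Their users split into two halves $\mathcal A_+,\mathcal A_-$ such that the following hold.

(i) Problem (2) has an optimal policy, and every optimal policy satisfies

$$
\mathbb E\Big[\min_{s=\pm}\sum_{i\in\mathcal A_s}f_i(H,p(H))\Big]\le\delta m.
$$

(ii) For every sufficiently small $\eta$, one of the networks has the following property. If $p(\cdot,\mu)$ maximizes the Lagrangian exactly for every $\mu$, then the iterates of (3) satisfy, for every $K\ge2$,

$$
\frac1K\sum_{k=0}^{K-1}\Pr\Big[\min_{s=\pm}\sum_{i\in\mathcal A_s}x_i(p_k)\le\delta m\Big]\ge\frac14.
$$

*Proof.* See Appendix D. ∎

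Since $f_\circ$ does not depend on $A$, we may take $\delta=f_\circ/4$. Part (i) then rules out the conclusion of Theorem 3. By part (ii), the left-hand side of (5) is at least $f_\circ/16$, although $\epsilon=0$ and $\eta$ is arbitrarily small. These iterates have average dual gap $O(\eta m)$ by (18) below, so the conclusion of Theorem 1 fails as well.

**Remark 3.** The two halves are interleaved in space, and interference between them is much stronger than interference within them. The construction is a worst case. It does not say that every network with $\alpha<3$ needs policy switching.

## V. Concluding Remarks

We showed that $\alpha=3$ is the critical path-loss exponent for stopping dual descent in planar fading networks. Above it, frozen multipliers have guarantees that do not deteriorate with the network size. Below it, they can starve half of the users, which justifies the continued updates of [1].

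Several questions remain. We do not settle the case $\alpha=3$, where [12] suggests that switching can be necessary. Without dither, we prove the rate $f_\circ$ of (4) rather than the full requirement $f_{\min}$. Our bounds are averages over users. Finally, $\omega$ decays very slowly, so the results establish independence of the network size but do not give practical iteration counts.

## Appendix A: Preliminaries

Let $u_i=S\xi_ih_{ii}$. These variables are i.i.d. with mean $S$, and their moments are bounded uniformly in $\sigma$. For weights $\lambda\in\mathbb R_+^m$, write

$$
W(H,q)=\sum_i\lambda_if_i(H,q),\qquad F(H)=\max_qW(H,q).
$$

The *loss* of a policy is $\mathbb E[F(H)-W(H,p(H))]$. For $\lambda=\mathbf 1+\mu$, it equals $d(\mu)-\mathcal L(p,\mu)$. Maximizers are always chosen measurably. We use four elementary facts.

**(P1)** We have $0\le f_i\le u_iq_i$. As a function of $I_i\ge0$, the rate $f_i$ is convex, nonincreasing and $\xi_i$-Lipschitz.

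**(P2)** We have $\operatorname{Var}F\le\mathbb E[u_1^2]\,\|\lambda\|_2^2$. Indeed, the blocks $(\xi_i,(h_{ji})_j)$ are independent, and block $i$ affects only the term $\lambda_if_i\in[0,\lambda_iu_i]$. The claim follows from the Efron–Stein inequality $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ has block $i$ resampled [17, Theorem 3.1]. The same proof applies if $q$ is restricted to a deterministic compact set, if nonnegative constants are added to the $I_i$, or if the $\xi_i$ or $h_{ii}$ are scaled down by constants.

**(P3)** We have $P^\star\le Sm$, and Assumption 2 gives $d(\mu)\ge G\|\mu\|_1$. The set of ergodic rate vectors is convex, because policies may be randomized. By Slater's theorem, some $\mu^\star$ satisfies $d(\mu^\star)=P^\star$.

**(P4)** For every deterministic $\hat\mu\ge0$, the iterates of (3) satisfy

$$
\frac1K\sum_{k<K}\mathbb E\,\mathcal L(p_k,\mu_k)\le d(\hat\mu)+\frac{\|\hat\mu\|_2^2}{2\eta K}+C\eta m. \tag{6}
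$$

To see this, note that the projection is nonexpansive, so

$$
\mathbb E\big[\|\mu_{k+1}-\hat\mu\|_2^2\mid\mu_k\big]\le\|\mu_k-\hat\mu\|_2^2-2\eta\big(\mathcal L(p_k,\mu_k)-\mathcal L(p_k,\hat\mu)\big)+C\eta^2m.
$$

Now sum over $k$ and use $\mathcal L(p_k,\hat\mu)\le d(\hat\mu)$.

We also use that, for fixed $c>0$, both $\epsilon^c$ and $\omega(C\epsilon^c)$ are $O(\omega(\epsilon))$ on $(0,1]$. The bounds in Theorems 1–3 are trivial when the argument of $\omega$ exceeds a constant, so we may assume that it is small.

## Appendix B: Proof of Theorem 1

### A. Response Variables

Define

$$
(\zeta_i,o_i)=\begin{cases}(\xi_i,\ f_i),&\sigma>0,\\ (h_{ii},\ 1-e^{-f_i}),&\sigma=0.\end{cases}
$$

In both cases, $\zeta_i$ is a Gamma variable with mean one and some shape $\nu\ge1$, and it affects no rate other than $f_i$. For fixed $q$, we have $\partial f_i/\partial\ln\zeta_i=o_i$ and $0\le\partial o_i/\partial\ln\zeta_i\le o_i\le f_i$. Hence, if $H'$ is obtained by multiplying each $\zeta_i$ by $e^{s_i}$ with $|s_i|\le1$, then

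$$
|f_i(H',q)-f_i(H,q)-s_io_i(H,q)|\le2s_i^2u_i(H). \tag{7}
$$

We abbreviate $o_i(p)=o_i(H,p(H))$.

**Lemma 1.** If $x_i(p)\ge f_{\min}$, then $\mathbb Eo_i(p)\ge f_\circ$.

*Proof.* Only $\sigma=0$ needs an argument. Let $y=\mathbb Eo_i(p)\in(0,1]$. Since $o_i\in[0,1]$, we have $o_ih_{ii}\le\tau o_i+(h_{ii}-\tau)_+$. Taking $\tau=\ln(1/y)$ gives $\mathbb E[o_ih_{ii}]\le y\ln(e/y)$. The inequality $e^f\ge1+f$ gives

$$
f_i\le o_i(1+f_i)\le o_i\big(1+\ln(1+Sh_{ii})\big).
$$

By Jensen's inequality under the density $o_i(p)/y$,

$$
f_{\min}\le y\big[1+\ln(1+S\ln(e/y))\big].
$$

The right-hand side has positive derivative on $(0,1]$ and tends to zero with $y$. So (4) has a unique solution, and $y\ge f_\circ$. ∎

### B. Decomposition into Squares

Partition the plane by a grid of squares of side $L\ge1$, and identify each square $Q$ with its set of users. Assumption 1 gives $|Q|\le CL^2$. Let $Q(i)$ be the square containing $i$, and let $J_i=\sum_{j\notin Q(i)}a_{ji}h_{ji}$. For $i\in Q$, define $f_i^Q$ and $o_i^Q$ by deleting all interference from outside $Q$. By (P1),

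$$
0\le o_i^Q-o_i\le f_i^Q-f_i\le\xi_iJ_i. \tag{8}
$$

**Lemma 2.** If $\alpha>3$, then for every $\lambda\ge0$ and $L\ge1$, some grid of side $L$ satisfies $\sum_i\lambda_i\mathbb EJ_i\le C\|\lambda\|_1/L$.

*Proof.* A uniformly shifted grid separates $i$ and $j$ with probability at most $2|z_i-z_j|/L$. The average of $\mathbb EJ_i$ over shifts is therefore at most $\frac{2A}L\sum_{j\ne i}|z_i-z_j|^{1-\alpha}$. This sum is bounded by a constant because $\alpha-1>2$. ∎

This is the only place where $\alpha>3$ is used. Next, set

$$
W_Q=\sum_{i\in Q}\lambda_if_i^Q,\qquad \Delta_Q(H,q)=\max_{q'}W_Q(H,q')-W_Q(H,q),
$$

$$
\beta_Q(H)=\sum_{i\in Q}\lambda_i\xi_iJ_i+\sum_{i\notin Q}\lambda_i\xi_i\sum_{j\in Q}a_{ji}h_{ji},\qquad g_Q=(\Delta_Q-\beta_Q)_+.
$$

Note that $\sum_Q\mathbb E\beta_Q=2\sum_i\lambda_i\mathbb EJ_i$.

**Lemma 3.** For all $H$ and $q$, we have $\sum_Qg_Q(H,q)\le F(H)-W(H,q)$.

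*Proof.* In all squares with $g_Q>0$ simultaneously, replace $q$ by a maximizer of $W_Q$. By (8), the users of such a square gain at least $\Delta_Q-\sum_{i\in Q}\lambda_i\xi_iJ_i$ in weighted rate. By (P1), any other user $i$ loses at most $\lambda_i\xi_i\sum_ja_{ji}h_{ji}$, where $j$ ranges over the modified squares. Thus $W$ increases by at least $\sum_Qg_Q$. ∎

### C. Near-Maximizers Have Nearly Equal Mean Responses

**Proposition 1.** Let $\alpha>3$, let Assumption 1 hold, and let $\lambda\ge0$. If $p$ and $p'$ both have loss at most $\epsilon\|\lambda\|_1$, then

$$
\sum_i\lambda_i\big|\mathbb Eo_i(p)-\mathbb Eo_i(p')\big|\le C\omega(\epsilon)\|\lambda\|_1.
$$

*Proof.* Call the left-hand side $\Theta$. Since $\Theta\le S\|\lambda\|_1$, we may assume that $\epsilon$ is small. Let $v_i\in\{-1,1\}$ be the sign of $\mathbb Eo_i(p)-\mathbb Eo_i(p')$.

*Step 1: one scale.* Fix $R\ge1$ and $L\ge4R$. Set $t=R/L$, and take the grid of Lemma 2. For a square $Q$, let $H^\pm$ be obtained from $H$ by replacing $\zeta_i$ with $\zeta_i/(1\mp tv_i)$ for $i\in Q$. With respect to the law of $H$, the law of $H^\pm$ has density

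$$
\rho_Q^\pm=\prod_{i\in Q}(1\mp tv_i)^\nu e^{\pm\nu tv_i\zeta_i}.
$$

Put $q=p(H^-)$ and $q'=p'(H^+)$. By the definition of $\Delta_Q$,

$$
\big[W_Q(H^+,q)-W_Q(H^-,q)\big]-\big[W_Q(H^+,q')-W_Q(H^-,q')\big]\le\Delta_Q(H^-,q)+\Delta_Q(H^+,q').
$$

Apply (7), which also holds for $f_i^Q$, to expand the first bracket at $H^-$ and the second at $H^+$. The increment of $\ln\zeta_i$ is $2tv_i+O(t^2)$. Then replace $o_i^Q$ by $o_i$ using (8). On the right, use $\Delta_Q\le g_Q+\beta_Q$ and the pointwise bound $\beta_Q(H^\pm)\le\frac43\beta_Q(H)$. Taking expectations, with $\lambda(Q)=\sum_{i\in Q}\lambda_i$, we obtain

$$
\begin{aligned}
&2t\sum_{i\in Q}\lambda_iv_i\Big(\mathbb E[\rho_Q^-o_i(p)]-\mathbb E[\rho_Q^+o_i(p')]\Big)\\
&\qquad\le\mathbb E[\rho_Q^-g_Q(p)]+\mathbb E[\rho_Q^+g_Q(p')]+C\,\mathbb E\beta_Q+Ct^2\lambda(Q).
\end{aligned} \tag{9}
$$

Since $0\le g_Q\le\sum_{i\in Q}\lambda_iu_i$, Hölder's inequality gives

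$$
\|g_Q\|_{L^2}\le\|g_Q\|_{L^1}^{1/4}\|g_Q\|_{L^3}^{3/4}\le C(\mathbb Eg_Q)^{1/4}\lambda(Q)^{3/4}.
$$

By Lemma 3 and Hölder's inequality for sums, $\sum_Q\|g_Q\|_{L^2}\le C\epsilon^{1/4}\|\lambda\|_1$ for either policy. Sum (9) over $Q$, divide by $2t$, and use $\mathbb E\rho_Q^\pm=1$. This yields

$$
\begin{aligned}
\Theta\le{}&\sum_i\lambda_i\Big(\big|\operatorname{Cov}(\rho^-_{Q(i)},o_i(p))\big|+\big|\operatorname{Cov}(\rho^+_{Q(i)},o_i(p'))\big|\Big)\\
&+C\|\lambda\|_1\Big(L\epsilon^{1/4}\max_{Q,\pm}\|\rho_Q^\pm\|_{L^2}+\frac1R+\frac RL\Big).
\end{aligned} \tag{10}
$$

*Step 2: averaging over scales.* Let $M=\lfloor\frac1{16}\log_2(1/\epsilon)\rfloor$, and consider $L=2^k$ for $M<k\le2M$. Fix a user $i$ and a sign, and let $\rho_k$ be the corresponding density $\rho^\pm_{Q(i)}$ at scale $2^k$. For $\tau,\tau'\in[-\frac14,\frac14]$ of the same sign,

$$
\mathbb E\big[(1-\tau)^\nu(1-\tau')^\nu e^{\nu(\tau+\tau')\zeta_i}\big]=\Big(1+\frac{\tau\tau'}{1-\tau-\tau'}\Big)^\nu\in\big[1,e^{2\nu\tau\tau'}\big].
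$$

Squares at scales $2^k$ and $2^l$ share at most $C4^{\min(k,l)}$ users. Hence, for a constant $C_0$,

$$
0\le\operatorname{Cov}(\rho_k,\rho_l)\le\exp\big(C_0R^22^{-|k-l|}\big)-1\le2^{-|k-l|}e^{C_0R^2}.
$$

Choose $R$ so that $e^{C_0R^2}=\sqrt M$. For small $\epsilon$, this satisfies $1\le R\le L/4$ at every scale considered. Then $\|\rho_k\|_{L^2}\le M^{1/4}$, and the covariance matrix of the $\rho_k$ has operator norm at most $3\sqrt M$. Consequently, for either policy,

$$
\sum_k\operatorname{Cov}(\rho_k,o_i)^2\le3\sqrt M\,\mathbb Eu_i^2,\qquad\text{so}\qquad\frac1M\sum_k|\operatorname{Cov}(\rho_k,o_i)|\le CM^{-1/4}.
$$

Average (10) over the $M$ scales and use $L\le\epsilon^{-1/8}$. We conclude that

$$
\Theta\le C\|\lambda\|_1\big(M^{-1/4}+M^{1/4}\epsilon^{1/8}+R^{-1}+R2^{-M}\big)\le\frac{C\|\lambda\|_1}{\sqrt{\ln M}}.\qquad∎
$$

### D. Completing the Proof

Let $\lambda=\mathbf 1+\mu$. By (P3), $m\le\|\lambda\|_1\le Cm$. Choose a feasible policy $p'$ with sum rate at least $P^\star-\epsilon m$. Then $\mathcal L(p',\mu)\ge P^\star-\epsilon m\ge d(\mu)-2\epsilon m$. Since $\lambda_i\ge1$, Proposition 1 gives

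$$
\sum_i|\mathbb Eo_i(p)-\mathbb Eo_i(p')|\le C\omega(\epsilon)m.
$$

The bound on $V(p)$ follows from $x_i(p)\ge\mathbb Eo_i(p)$ and Lemma 1. If $\sigma>0$, then $\mathbb Eo_i=x_i$, and the bound on the sum rate follows too. ∎

## Appendix C: Proofs of Theorems 2 and 3

### A. Multipliers Computed on Isolated Squares

**Lemma 4.** For every $L\ge1$, there is $\hat\mu\ge0$ with

$$
d(\hat\mu)\le P^\star+Cm/L,\qquad\|\hat\mu\|_1\le Cm,\qquad\|\hat\mu\|_2^2\le CL^2m.
$$

*Proof.* Take the grid of Lemma 2 for $\lambda=\mathbf 1+\mu^\star$. Let $d_Q$ be the dual function of the isolated square $Q$. Removing interference preserves Assumption 2, so $d_Q(\mu_Q)\ge G\|\mu_Q\|_1$. Also $d_Q(0)\le S|Q|$. Thus $d_Q$ has a minimizer $\hat\mu_Q$ with $\|\hat\mu_Q\|_1\le S|Q|/G$, which gives both norm bounds. By (8) and (P3),

$$
d(\hat\mu)\le\sum_Qd_Q(\hat\mu_Q)\le\sum_Qd_Q(\mu_Q^\star)\le d(\mu^\star)+\sum_i\lambda_i\mathbb EJ_i\le P^\star+Cm/L.\qquad∎
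$$

### B. Proof of Theorem 2

Apply (6) with $\hat\mu$ from Lemma 4 and $L=1/\eta$. Since $K\ge\eta^{-4}$, the average of $\mathbb E\mathcal L(p_k,\mu_k)$ is at most $P^\star+C\eta m$. Hence the nonnegative quantities $d(\mu_k)-P^\star$ and $d(\mu_k)-\mathcal L(p_k,\mu_k)$ both have average expectation at most $C(\epsilon+\eta)m$.

Choose $k<K$ uniformly. By Markov's inequality, both quantities are at most $m\sqrt{\epsilon+\eta}$, except with probability $C\sqrt{\epsilon+\eta}$. Outside the exceptional event, apply Theorem 1. On it, the shortfall and the per-user utility gap are at most $S$. ∎

### C. Proof of Theorem 3

Let $t=(\epsilon+1/m)^{1/8}\le1$. Take $\hat\mu$ from Lemma 4 with $L=t^{-2}$, and set $\lambda=\mathbf 1+\hat\mu$. The policy $p$ has loss at most $Ct^2m$, and $\|\lambda\|_2\le Ct^{-2}\sqrt m\le Ct^2m$.

Obtain $H'$ by multiplying $\zeta_i$ by $e^{-t/\lambda_i}$ for $i\in\mathcal A$. Let $O=\sum_{i\in\mathcal A}o_i$ and $U=\sum_iu_i$. By (7), for all $q$,

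$$
|W(H,q)-W(H',q)-tO(H,q)|\le2t^2U. \tag{11}
$$

Let $p'(H)$ maximize $W(H',\cdot)$. By (11), $p'$ has loss at most $Ctm$. Proposition 1 and Lemma 1 therefore give $\mathbb EO(p')\ge f_\circ|\mathcal A|-C\omega(t)m$.

Set $Z=F(H)-F(H')$. Using (11) with $q=p'(H)$ and with $q=p(H)$ gives

$$
tO(p')-2t^2U\le Z\le\big[F(H)-W(H,p(H))\big]+tO(p)+2t^2U.
$$

The first inequality shows that $\mathbb EZ/t\ge f_\circ|\mathcal A|-C\omega(t)m$. By (P2), $\mathbb E|Z-\mathbb EZ|\le Ct^2m$. The second inequality then shows that $\mathbb E\big(\mathbb EZ/t-O(p)\big)_+\le Ctm$. Combining these bounds with $f_i\ge o_i$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

In this appendix, $C$ depends only on $S$ and $f_{\min}$. We set $G=(r/2-f_{\min})/2$.

### A. The Networks

Since $2<\alpha<3$, we can choose $b>\sqrt2$ such that $\theta=2b^{-\alpha}\in(2^{-1/2},1)$. We will choose a large $\Gamma\ge\max(1,1/G)$, and then a large even integer $n$. Set

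$$
\gamma_k=\Gamma\theta^k,\qquad m_k=2^kn,\qquad\kappa=(1-\theta)/\Gamma^2.
$$

The key property is that $\gamma_k\sqrt{m_k}$ grows geometrically.

A level-0 cluster consists of $n$ users on a line at unit spacing, half of type $+$ and half of type $-$. A level-$k$ cluster is the union of a level-$(k-1)$ cluster and its translate by $Tb^k$, horizontally for odd $k$ and vertically for even $k$. The extent of the smaller cluster in that direction is at most $n+Tb^k/(b^2-1)$. Since $b^2>2$, a large constant $T$ keeps the two copies at distance at least $b^k$. If $k(i,j)$ is the lowest level at which $i\ne j$ share a cluster, then $|z_i-z_j|$ is within constant factors of $b^{k(i,j)}$.

The network $\mathcal N_N$ is a level-$N$ cluster with $a_{ii}=S$ and

$$
a_{ji}=c_{ji}\sum_{k=k(i,j)}^N\frac{\gamma_k}{m_k},\qquad j\ne i,
$$

where $c_{ji}=1$ for opposite types and $c_{ji}=\kappa$ for equal types. Since $\gamma_k/m_k$ is proportional to $b^{-\alpha k}$, both path-loss bounds hold with $A$ independent of $N$. The sets $\mathcal A_\pm$ are the two types.

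The mean interference from a user's own type is at most $\kappa\sum_k\gamma_k=1/\Gamma$. By (P1), activating only one type at full power gives sum rate at least $m(r/2-1/\Gamma)$. The permutations preserving the gain matrix act transitively on the users. Randomizing a sum-rate maximizer over these permutations therefore gives every user the rate $d(0)/m\ge r/2-1/\Gamma\ge f_{\min}+G$. Thus Assumption 2 holds, this policy is optimal, and

$$
P^\star=d(0)\ge m(r/2-1/\Gamma),\qquad d(\mu)\ge P^\star+G\|\mu\|_1. \tag{12}
$$

### B. The Cost of Top-Level Interference

In $\mathcal N_k$, define

$$
Y_i(q)=\frac1{m_k}\sum_{j\ne i}c_{ji}h_{ji}q_j,\qquad\pi_s(q)=\frac1{m_k}\sum_{j\in\mathcal A_s}q_j.
$$

For $y=(y_+,y_-)$ and $i\in\mathcal A_s$, put $\bar Y_i(y)=y_{-s}+\kappa y_s$. Then $Y(q)-\bar Y(\pi(q))=(Xq-\kappa q)/m_k$, where $X$ has independent centered entries with bounded fourth moments. Expanding the trace gives $\mathbb E\|X\|_{\rm op}^4\le\mathbb E\operatorname{tr}[(X^TX)^2]\le Cm_k^3$. By the Cauchy–Schwarz inequality,

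$$
\mathbb E\sup_q\frac1{m_k}\sum_i\xi_i\big|Y_i(q)-\bar Y_i(\pi(q))\big|\le Cm_k^{-1/4}. \tag{13}
$$

For $t\ge-\gamma_k$, let $\psi_k(t)$ be the expected maximal sum rate per user in $\mathcal N_k$ when $tY_i(q)$ is added to each $I_i$. By (P1), $\psi_k$ is convex. Taking $t=-\gamma_k$ removes the top level of interference, so $\psi_k(-\gamma_k)=\psi_{k-1}(0)$ for $k\ge1$, and $\psi_0(-\gamma_0)=r$. Define

$$
D_k=\frac{\psi_k(-\gamma_k)-\psi_k(0)}{\gamma_k}.
$$

**Lemma 5.** If $n$ is large enough, then $D_k\le2r/\Gamma$ for all $k$.

*Proof.* Clearly $D_0\le r/\Gamma$. Fix $k$ and write $\gamma=\gamma_{k+1}$. We may assume $\gamma\sqrt{m_k}\ge1$. Let $M=\lceil(\gamma\sqrt{m_k})^{1/2}\rceil$.

For $y\in\{1/M,2/M,\dots,1\}^2$, let $\Phi(y)$ be the maximal sum rate per user in $\mathcal N_k$ over all $q$ with $\pi(q)\le y$, when the constant $\gamma\bar Y_i(y)$ is added to each $I_i$. Rounding $\pi(q)$ up to this grid changes $\bar Y_i$ by at most $2/M$. By (P1) and (13),

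$$
\psi_k(\gamma)\le\mathbb E\max_y\Phi(y)+\gamma\big(2/M+Cm_k^{-1/4}\big).
$$

By (P2), each of the $M^2$ variables $\Phi(y)$ has variance at most $C/m_k$. Hence some deterministic $y^\star$ satisfies

$$
\mathbb E\max_y\Phi(y)\le\mathbb E\Phi(y^\star)+CM/\sqrt{m_k}.
$$

In $\mathcal N_{k+1}$, let each of the two level-$k$ clusters use its own maximizer for $\Phi(y^\star)$. The combined vector has $\pi(q)\le y^\star$. By (P1) and (13) at level $k+1$,

$$
\psi_{k+1}(0)\ge\mathbb E\Phi(y^\star)-C\gamma m_k^{-1/4}.
$$

Convexity gives $\psi_k(0)-\psi_k(\gamma)\le\gamma D_k$. Combining the last four inequalities,

$$
D_{k+1}=\frac{\psi_k(0)-\psi_{k+1}(0)}{\gamma}\le D_k+C\Big(m_k^{-1/4}+(\gamma_{k+1}\sqrt{m_k})^{-1/2}\Big).
$$

The increments decay geometrically, and their sum tends to zero as $n\to\infty$. ∎

### C. Near-Optimal Policies Have Two Modes

From now on, we work in $\mathcal N_N$ with $m=m_N$. Call a type $s$ *dominant* in $q$ if $\pi_s(q)\ge\pi_{-s}(q)$. Let $\bar f_i=\xi_i\ln(1+Sh_{ii})$ be the interference-free rate. Let $\bar f^s$ be the vector equal to $\bar f_i$ on $\mathcal A_s$ and zero elsewhere.

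**Lemma 6.** Given $\delta_0>0$, we can choose $\Gamma$ and $n$ so that the following holds for all large $N$. If a policy has sum rate at least $P^\star-m\gamma_N/\Gamma$, and $s$ is a possibly random type that is dominant in its power vector, then

$$
\mathbb E\|f-\bar f^s\|_1\le\delta_0m. \tag{14}
$$

*Proof.* We have $-\partial f_i/\partial I_i=\xi_i\chi_i$, where

$$
\chi_i=\frac{\mathrm{SINR}_i}{(1+I_i)(1+\mathrm{SINR}_i)}\le1.
$$

By convexity, removing the top level of interference raises $f_i$ by at least $\gamma_N\xi_i\chi_iY_i$. The resulting expected sum rate is at most $m\psi_N(-\gamma_N)=P^\star+m\gamma_ND_N$. Therefore $\mathbb E\frac1m\sum_i\xi_i\chi_iY_i\le D_N+1/\Gamma$.

Let $\Pi=\frac1m\sum_{i\in\mathcal A_{-s}}\xi_i\chi_i$. For $i\in\mathcal A_{-s}$, we have $\bar Y_i(\pi)\ge\pi_s\ge\pi_{-s}$. By (13) and Lemma 5, for large $N$,

$$
\mathbb E[\Pi\,\pi_{-s}]\le C/\Gamma. \tag{15}
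$$

From $1/(1+I_i)\ge\mathrm{SINR}_i/(Sh_{ii})$ and $\ln(1+x)\le x/\sqrt{1+x}$, we get $f_i^2\le u_i\xi_i\chi_i$. We also have $f_i\le u_iq_i$. Let $Z=\frac1m\sum_{i\in\mathcal A_{-s}}f_i$. The Cauchy–Schwarz inequality gives

$$
Z^2\le\Big(\frac1m\sum_iu_i\Big)\Pi,\qquad Z^2\le\Big(\frac1m\sum_iu_i^2\Big)\pi_{-s}.
$$

Multiply these bounds, take fourth roots, and apply Hölder's inequality with (15). This gives $\mathbb EZ\le C\Gamma^{-1/4}$.

Finally, since $f_i\le\bar f_i$,

$$
\|f-\bar f^s\|_1=2mZ+\sum_{i\in\mathcal A_s}\bar f_i-\sum_if_i. \tag{16}
$$

The middle term is at most the larger of two sums of $m/2$ i.i.d. variables, so its expectation is at most $rm/2+C\sqrt m$. By (12) and the hypothesis, $\mathbb E\sum_if_i\ge m(r/2-2/\Gamma)$ for large $N$. Thus (16) has expectation at most $C\Gamma^{-1/4}m$, and it suffices to take $\Gamma$ large. ∎

Taking $\delta_0\le\delta/2$ and keeping only large $N$ proves part (i).

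### D. The Multipliers Remain Small

For part (ii), let $N$ be the largest integer with $(\gamma_N/\sqrt{m_N})^{1/2}\ge\eta$. Since $\gamma_N\sqrt{m_N}\to\infty$, we have, as $\eta\to0$,

$$
\eta\sqrt m\to\infty,\qquad\eta/\gamma_N\to0. \tag{17}
$$

All $o(\cdot)$ terms below refer to this limit and are uniform in $K$. Write $\langle\cdot\rangle$ for the expectation at $\mu=\mu_k$, averaged over $k<K$. By (12), and by (6) with $\hat\mu=0$,

$$
G\langle\|\mu\|_1\rangle\le\langle d(\mu)-P^\star\rangle\le C\eta m. \tag{18}
$$

**Lemma 7.** We have $\langle\|\mathbf 1+\mu\|_2\rangle=o(\eta m)$.

*Proof.* Partition the users into clusters $Q$ of level $\lfloor N/4\rfloor$, so that $|Q|=o(\sqrt m)$. The gains are symmetric, and $\sum_{j\notin Q}a_{ji}\le\bar\gamma$ for $i\in Q$, where $\bar\gamma=\sum_{k>\lfloor N/4\rfloor}\gamma_k=o(1)$.

Let $x$ be the rate vector of the Lagrangian maximizer at $\mu$. Modify this policy inside $Q$ by activating only one type, chosen by a fair coin, at full power. Each user of $Q$ then has rate at least $\frac12(r-1/\Gamma-\bar\gamma)\ge f_{\min}+G$. Each $i\notin Q$ loses at most $\sum_{j\in Q}a_{ji}$. The modification cannot increase the Lagrangian, so

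$$
\mu_Q^T(x_Q-f_{\min}\mathbf 1)\ge G\|\mu_Q\|_1-C|Q|-E_Q,\qquad E_Q=\sum_{i\notin Q}\mu_i\sum_{j\in Q}a_{ji}. \tag{19}
$$

Note that $\sum_QE_Q\le\bar\gamma\|\mu\|_1$.

Consider $\phi(\mu_Q)=(\|\mu_Q\|_2-\sqrt m)_+^2$, the squared distance to a ball. Its gradient $2(1-\sqrt m/\|\mu_Q\|_2)_+\,\mu_Q$ is 2-Lipschitz, and projection onto the nonnegative orthant does not increase $\phi$.

Each multiplier rises by at most $\eta f_{\min}$ per step. So if $\|\mu_Q\|_2\le\sqrt m/2$, then $\phi$ vanishes before and after the step. Otherwise, (19) bounds its expected increment by

$$
-2\eta G(\|\mu_Q\|_2-\sqrt m)_++C\eta|Q|+2\eta E_Q.
$$

At most $2\|\mu\|_1/\sqrt m$ clusters are of the second kind. Sum over $Q$ and $k$, and use $\phi\ge0$, $\phi(0)=0$ and (18). This gives

$$
\Big\langle\sum_Q(\|\mu_Q\|_2-\sqrt m)_+\Big\rangle\le C\Big(\frac{|Q|}{\sqrt m}+\bar\gamma\Big)\langle\|\mu\|_1\rangle=o(\eta m).
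$$

Since $\sqrt m=o(\eta m)$, it follows that $\langle\|\mu\|_\infty\rangle=o(\eta m)$. Finally,

$$
\langle\|\mathbf 1+\mu\|_2\rangle\le\sqrt m+\langle\|\mu\|_1\rangle^{1/2}\langle\|\mu\|_\infty\rangle^{1/2}=o(\eta m).\qquad∎
$$

Call $\mu$ *regular* if

$$
\|\mu\|_1\le\frac{m\gamma_N}{2r\Gamma}\qquad\text{and}\qquad\|\mathbf 1+\mu\|_2\le\varepsilon_\eta\,\eta m,
$$

where $\varepsilon_\eta\to0$ sufficiently slowly. By (17), (18), Lemma 7 and Markov's inequality, the expected number of irregular iterates among the first $K$ is $o(1)K$.

### E. One of Two Consecutive Iterates Starves a Type

Let $F_s(H,\mu)$ be the maximum of $\sum_i(1+\mu_i)f_i(H,q)$ over those $q$ in which $s$ is dominant. The function $d_s(\mu)=\mathbb EF_s(H,\mu)$ is convex, and the rate vector $x^s(\mu)$ of a restricted maximizer is a subgradient. Define the *bias*

$$
B(\mu)=d_+(\mu)-d_-(\mu).
$$

By symmetry and (P2), $d_+(0)=d_-(0)\ge P^\star-C\sqrt m$. No ergodic rate exceeds $r$. Hence the restricted and unrestricted maximizers at $\mu$ all have sum rate at least $P^\star-C\sqrt m-r\|\mu\|_1$. For regular $\mu$ and small $\eta$, Lemma 6 applies to all of them. Write $\mathbf 1_s$ for the indicator of $\mathcal A_s$. The entries of $x^s(\mu)-r\mathbf 1_s$ are bounded by $r$ in absolute value, so (14) gives

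$$
\|x^s(\mu)-r\mathbf 1_s\|_2\le\sqrt{r\delta_0m}. \tag{20}
$$

Set $c_0=\mathbb E\min(\bar f_1,f_{\min})>0$.

*A large bias implies starvation.* Suppose $\mu$ is regular and $B(\mu)\ge rc_0\eta m/8$. By (P2) and Chebyshev's inequality, $F_+>F_-$ with probability $1-o(1)$. On this event, $+$ is the only dominant type in any Lagrangian maximizer. By (14), the ergodic rates of $\mathcal A_-$ sum to at most $\delta_0m+o(m)\le\delta m$. The case $B(\mu)\le-rc_0\eta m/8$ is symmetric.

*One update changes the bias by a large amount.* Suppose $\mu_k$ is regular. Let $f$ be the rate vector at step $k$, and let $s$ be a dominant type at that step. Call the step *typical* if

$$
\|f-\bar f^s\|_1\le\sqrt{\delta_0}\,m,\qquad\min_{s'=\pm}\sum_{i\in\mathcal A_{s'}}\min(\bar f_i,f_{\min})\ge\frac{c_0m}3,\qquad\sum_iu_i^2\le2m\,\mathbb Eu_1^2.
$$

By (14), Markov's inequality and the law of large numbers, this has conditional probability at least $1-\sqrt{\delta_0}-o(1)$.

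Assume that the step is typical and that $\mu_{k+1}$ is regular too. By symmetry, take $s=-$. The increment $w=\mu_{k+1}-\mu_k$ satisfies

$$
\eta(f_{\min}-f_i)\le w_i\le\eta\big(f_{\min}-\min(f_i,f_{\min})\big),\qquad\|w\|_2\le C\eta\sqrt m.
$$

Since the two types have equal size,

$$
w^T(\mathbf 1_+-\mathbf 1_-)\ge\eta\Big(\sum_{i\in\mathcal A_-}\min(f_i,f_{\min})-\sum_{i\in\mathcal A_+}f_i\Big)\ge\eta m\big(c_0/3-\sqrt{\delta_0}\big).
$$

The subgradient inequalities and (20) now give

$$
B(\mu_{k+1})-B(\mu_k)\ge w^T\big(x^+(\mu_k)-x^-(\mu_{k+1})\big)\ge\eta m\big(rc_0/3-C\sqrt{\delta_0}\big).
$$

The constants here do not depend on $\Gamma$ or $n$. We may therefore fix $\delta_0\le\min(\delta/2,1/100)$ at the outset so that the right-hand side is at least $rc_0\eta m/4$. One of $|B(\mu_k)|$ and $|B(\mu_{k+1})|$ is then at least $rc_0\eta m/8$, and the corresponding frozen policy starves a type.

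*Counting.* The first $K$ iterates contain $\lfloor K/2\rfloor\ge K/3$ disjoint consecutive pairs. The expected number of pairs with an irregular iterate or an atypical step is at most $(\sqrt{\delta_0}/2+o(1))K$. Every other pair contains a starving iterate. The expected fraction of starving iterates is therefore at least $\frac13-\frac1{20}-o(1)\ge\frac14$, which proves part (ii). ∎
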